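# Sharp Uniform Error Bounds for Quantized Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the risk of a quantized dynamical model can exceed its empirical risk on a single $\beta$-mixing trajectory. Using a randomly shifted multiscale decomposition of the sample, we prove a uniform fast-rate bound that holds for every mixing rate and every confidence level. A lower bound matches it up to universal constants, apart from a factor $\log\log(1/\delta)$ in one term. This factor disappears under polynomial mixing, and under geometric mixing unless $\delta$ is almost exponentially small. The same decomposition reduces the factor $(\ln n)^2$ in the Bernstein inequality of Merlevède, Peligrad and Rio to the optimal $\ln n$.

**Keywords:** system identification, statistical learning theory, mixing processes, lower bounds.

## 1. Introduction

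Learning theory can certify a model produced by system identification even when little is known about the algorithm that produced it. This requires an error bound that is uniform over the model class and valid for dependent data. For models stored on a computer, the number of bits is a natural measure of the size of the class.

Metakalard et al. (2026) developed this approach. Consider models encoded on $K$ bits, a loss in $[0,M]$, and $\mu'=\lfloor n/a\rfloor$ observations taken $a$ steps apart. Their main theorem, in the form given by its proof, states that with probability at least $1-\delta$ every model satisfies

$$
L(f)\le \hat L^{\rm spaced}_n(f)+\sqrt{\frac{2MA''\hat L^{\rm spaced}_n(f)}{\mu'}}+\frac{4MA''}{\mu'},\qquad A''=K\ln2+\ln\frac1{\delta''},
\tag{1}
$$

provided that $\delta''=\delta-(\mu'-1)\beta(a)>0$. This condition forces the spacing to grow with both $n$ and $1/\delta$, and the spacing then multiplies the number of bits. We show that much of this cost can be avoided, and identify the part that cannot.

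### 1.1 Related Work

Three ways of handling dependence are relevant here.

- **Blocking without coupling errors.** The method of Yu (1994) replaces all blocks by independent copies at once, which requires $(n/a)\beta(a)\lesssim\delta$. It underlies (1) and the bounds of Mohri and Rostamizadeh (2009). Ziemann et al. (2024) and Brock and Nagler (2026) keep this requirement. Under additional assumptions on the class, they move the block length to a higher-order term in the excess risk of the empirical risk minimizer.

- **Counting coupling errors.** The lemma of Berbee (1979) allows a fraction $\beta(a)$ of the blocks to be coupled incorrectly. Doukhan et al. (1995) used it to bound expected suprema over finite classes; see also Rio (2017) and Deb and Mukherjee (2024). The first two terms of our bound are those of this in-expectation theory. Passing to high probability by Markov's inequality replaces $\beta(a)$ with $\beta(a)/\delta$, so the price of a bit still depends on $\delta$.

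- **Cantor-set decompositions.** For geometrically $\alpha$-mixing sequences, Merlevède et al. (2009) proved a Bernstein inequality whose linear term carries $(\ln n)^2$. The factor becomes $\ln n\ln\ln n$ if the variance is replaced by the squared range. Banna et al. (2015) extended the method to $\beta$-mixing matrices, and the factor $(\ln n)^2$ is still present in Dedecker et al. (2026). A single logarithm was obtained for geometrically ergodic Markov chains by Adamczak (2008).

Analyses of specific estimators, such as Simchowitz et al. (2018) or, for switched systems, Wang and Tyagi (2026), do not cover the output of an arbitrary algorithm. Chen et al. (2026) obtain matching upper and lower uniform bounds under a different dependence assumption, Dobrushin's condition.

### 1.2 Contributions

- **Separate costs for bits and confidence.** In Theorem 2, the variance and complexity terms depend on $\delta$ only through $\ln(1/\delta)$, however slow the mixing. The remaining term does not involve $K$ and is proportional to the risk.
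- **Lower bounds for every mixing rate.** Theorem 4 shows that all three terms are necessary, up to the $\log\log(1/\delta)$ factor mentioned above. To our knowledge, no such characterization was available.
- **An optimal logarithm under strong mixing.** Theorem 5 improves both inequalities of Merlevède et al. (2009) quoted above, with explicit constants and no Markov assumption.

The hierarchy of gaps in our decomposition is adapted from Merlevède et al. (2009). Averaging exponential moments over a cover of the sample goes back to Hoeffding (1963) and Janson (2004), and shifted grids to Hochbaum and Maass (1985). We combine these ideas with a rule that discards badly coupled parts of the sample at a cost proportional to the risk.

### 1.3 Paper Organization

Section 2 sets the framework, and Sect. 3 gives an elementary refinement of (1). The main bound is in Sect. 4 and the lower bound in Sect. 5. Section 6 treats strong mixing, Sect. 7 works out examples, and Sect. 8 concludes. The longer proofs are in the appendices.

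## 2. Learning Framework

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a stationary process with values in a standard Borel space. For a model $f$ and a loss $\ell$, write

$$
\ell_t(f)=\ell(Y_t,f(X_t)),\qquad L(f)=\mathbb E\,\ell_t(f),\qquad \hat L_n(f)=\frac1n\sum_{t=1}^n\ell_t(f).
$$

**Hypothesis 1.** The loss takes values in $[0,M]$.

**Hypothesis 2.** The class $\mathcal F$ contains at most $2^K$ models, for an integer $K\ge1$.

For $p$ parameters of $B$ bits each, $K=Bp$. We only use that $\ell_t(f)$ is a bounded function of $Z_t$, so the clipped switching loss $\min_j(Y_t-f_j(X_t))^2$ of hybrid system identification is also covered.

The coefficient $\beta(k)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws.

**Hypothesis 3.** We have $\beta(k)\le b(k)$ for all $k\ge1$, where the *profile* $b$ is nonnegative and nonincreasing, with $b(0)=1$.

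The strong mixing coefficient $\alpha(k)\le\beta(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over past events $E$ and future events $E'$ that are $k$ steps apart. The definition displayed by Metakalard et al. (2026) is that of $\alpha$, whereas the lemma of Yu used in their proofs concerns $\beta$. We read (1) with the standard $\beta$, and treat $\alpha$ in Sect. 6.

## 3. Error Bounds with a Single Scale

We start with what the classical counting argument gives. It already removes the constraint on $\delta$ and applies to the full empirical risk.

**Theorem 1.** *Assume Hypotheses 1–3. Let $1\le a\le n$ and $\delta_1,\delta_2\in(0,1)$, and put*

$$
\varepsilon=\frac{Ma\,(K\ln2+\ln(1/\delta_1))}{n},\qquad \tilde L(f)=\hat L_n(f)+\frac{Mb(a)}{\delta_2}.
$$

*With probability at least $1-\delta_1-\delta_2$,*

$$
\forall f\in\mathcal F,\qquad L(f)\le\tilde L(f)+\sqrt{2\varepsilon\tilde L(f)}+2\varepsilon .
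$$

*Proof.* Rescale to $M=1$. Apply Berbee's lemma (Lemma A.1) to the points of each residue class modulo $a$, and let $\hat L^*$ be the empirical risk of the $n$ copies. The copies within a class are independent, and $\mathbb Ee^{\lambda(L-\ell_t)}\le e^{\lambda^2L/2}$ for $\lambda>0$. Jensen's inequality over the classes gives

$$
\mathbb E\exp\Big(\frac na\big[\lambda(L-\hat L^*)-\lambda^2L/2\big]\Big)\le1 .
$$

By Chernoff's method and a union bound, $L\le\hat L^*+\sqrt{2\varepsilon L}$ for all $f$, with probability at least $1-\delta_1$. With probability at least $1-\delta_2$, the fraction of altered points is at most $b(a)/\delta_2$, and then $\hat L^*\le\tilde L$. Solving for $L$ finishes the proof. ∎

**Remark 1.** Suppose $K\ge4$, $\mu'\ge2$ and $b(a)>0$. Take $\delta_2=(\mu'-1)b(a)$ and $\delta_1=\delta''$. Since $b(a)/\delta_2\le2/\mu'$ and $2+2\sqrt{A''}\le2A''$, Theorem 1 gives (1) with $\hat L_n$ in place of $\hat L_n^{\rm spaced}$. It also permits spacings that (1) excludes.

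## 4. Fast Rate Bounds with Multiple Scales

In Theorem 1, one spacing must serve both the union bound and the confidence level. We separate these roles by using several spacings at once.

Given integers $0\le a_j<P_j$ for $j=0,\dots,J$, define a *sieve* as follows. At level $j$, cut $\mathbb Z$ into consecutive periods of length $P_j$, with a uniformly distributed offset, and delete the last $a_j$ times of each period. The offsets of different levels are independent. The times that survive every level form nested groups separated by gaps. All times have the same probability of surviving, so averaging over the offsets restores the full empirical risk.

For $\delta\in(0,1)$, set

$$
x=\ln(4/\delta),\qquad A=K\ln2+x,\qquad J=\lceil\log_2x\rceil\ge1 .
$$

With minima over integers $k\ge1$, define

$$
\Gamma=\min_k\Big\{\frac{kA}{n}+b(k)\Big\},\qquad
r_j=\min_k\Big\{\frac{2^jk}{n}+e^{x/2^j}b(k)\Big\},\qquad
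R=\sum_{j=0}^{J-1}r_j .
\tag{2}
$$

From now on, $a$ denotes a minimizer in the definition of $\Gamma$. Comparison with $k=1$ shows that $a\le n$. Finally, let

$$
\sigma_k^2(f)=\max_{1\le m\le k}\frac1m\operatorname{Var}\sum_{t=1}^m\ell_t(f),\qquad
V(u)=\sum_{k=0}^{a-1}\min\{u,b(k)\}.
$$

For a loss in $[0,1]$, the covariance at lag $k$ is at most $L(f)$ and at most $b(k)$. Hence

$$
\sigma_a^2(f)\le2M^2\,V(L(f)/M).
\tag{3}
$$

The main result is proved in Appendix B.

**Theorem 2 (Fast-rate bound).** *Under Hypotheses 1–3, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\forall f\in\mathcal F,\qquad
L(f)\le\hat L_n(f)+4\sqrt{\frac{\sigma_a^2(f)\,A}{n}}+7M\Gamma+40\,R\,L(f).
\tag{4}
$$

The variance term uses the full sample size $n$. The term $\Gamma$ accounts for dependence at the scale set by the number of bits. The quantity $r_j$ describes the fraction of the trajectory that $2^j$ long, atypical stretches can occupy with probability $\delta$. Such stretches can only hide the loss that would otherwise have been observed there, which explains the factor $L(f)$.

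The bound can also be computed from the data and the profile alone.

**Corollary 3.** *If $R\le1/160$, then on the event of Theorem 2,*

$$
\forall f\in\mathcal F,\qquad L(f)\le(1+80R)\hat L_n(f)+12M\sqrt{\frac{V(\hat L_n(f)/M)\,A}{n}}+78M\Gamma .
$$

*Proof.* Let $M=1$ and suppose $\Delta=L-\hat L_n>0$. We have $V(L)\le V(\hat L_n)+a\Delta$ and $aA/n\le\Gamma$. Thus (3) and (4) give

$$
\Delta\le\sqrt{32V(\hat L_n)A/n}+\sqrt{32\Gamma\Delta}+7\Gamma+40R\hat L_n+\Delta/4 .
$$

Use $\sqrt{32\Gamma\Delta}\le\Delta/4+32\Gamma$ and rearrange. ∎

## 5. Lower Bounds

Take $M=1$ and $u\in(0,1]$. Let $\Delta^*(u)$ be the infimum of all $\varepsilon\ge0$ such that

$$
\mathbb P\big\{\exists f\in\mathcal F:\ L(f)\le u,\ \ L(f)-\hat L_n(f)>\varepsilon\big\}\le\delta
$$

for every process, loss and class satisfying Hypotheses 1–3. This is the narrowest confidence interval that the hypotheses allow at risk level $u$.

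**Theorem 4.** *There is a universal constant $c>0$ such that, for every profile $b$, all $n,K\ge1$, $u\in(0,1]$ and $\delta\in(0,1/16]$,*

$$
c\min\Big\{u,\ \sqrt{\tfrac{V(u)A}{n}}+\Gamma+u\max_{0\le j<J}r_j\Big\}
\ \le\ \Delta^*(u)\ \le\
40\min\Big\{u,\ \sqrt{\tfrac{V(u)A}{n}}+\Gamma+u\sum_{0\le j<J}r_j\Big\}.
$$

The upper bound follows from (3), (4) and $\hat L_n\ge0$. The lower bound is proved in Appendix C.

**Remark 2.** Apart from constants, the two sides differ only by a sum versus a maximum of $J$ numbers, and $J\le5$ whenever $\delta\ge10^{-12}$. We do not close this gap for arbitrary profiles as $\delta\to0$. Section 7 closes it in the standard cases.

## 6. Error Bounds under Strong Mixing

Berbee's coupling is unavailable under $\alpha$-mixing, but the sieve still applies. The next result does not require stationarity and is proved in Appendix D.

**Theorem 5.** *Let $W_1,\dots,W_n$, $n\ge2$, be centered variables with $|W_t|\le M$ and $\alpha(k)\le c_0e^{-k/\tau}$ for all $k\ge1$, where $\tau\ge1$. Suppose that $\operatorname{Var}\sum_{t\in I}W_t\le v|I|$ for every interval $I$. Then, for every integer $h\ge2$ and every $y>0$, with $\kappa=n^{5\tau/h}$,*

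$$
\mathbb P\Big\{\sum_{t=1}^nW_t>\sqrt{2\kappa nvy}+\kappa hMy\Big\}\le e^{c_0-y}.
$$

*In particular, the choice $h=\lceil8\tau\ln n\rceil$ gives*

$$
\mathbb P\Big\{\sum_{t=1}^nW_t>2\sqrt{nvy}+18M\tau y\ln n\Big\}\le e^{c_0-y}.
\tag{5}
$$

The order $\ln n$ in (5) cannot be reduced (Remark D.1). Under Hypotheses 1–2 and this condition on $\alpha$, a union bound with $y=K\ln2+c_0+\ln(1/\delta)$ gives, with probability at least $1-\delta$,

$$
\forall f\in\mathcal F,\qquad L(f)\le\hat L_n(f)+2\sqrt{\frac{\sigma_n^2(f)\,y}{n}}+\frac{18M\tau y\ln n}{n}.
$$

## 7. Examples

In the first two examples, $M=1$ and $\asymp$ denotes equality up to constant factors.

### 7.1 Polynomial mixing

Let $b(k)=(1+k)^{-\gamma}$ with $\gamma>1$, and let constants depend on $\gamma$. Assume $A\le n$ and $\eta:=(n^\gamma\delta)^{-1/(\gamma+1)}\le1$. Balancing the terms in (2) gives $\Gamma\asymp(A/n)^{\gamma/(\gamma+1)}$, $r_0\asymp\eta$ and

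$$
r_j\le2^j/n+2(2^j/n)^{\gamma/(\gamma+1)}e^{x/(2^j(\gamma+1))}.
$$

The terms with $j\ge1$ therefore sum to $O\big(xe^{x/(2\gamma+2)}n^{-\gamma/(\gamma+1)}\big)=O(\eta)$. So $R\asymp r_0$, and the two sides of Theorem 4 match. Moreover, $V(u)\lesssim u^{1-1/\gamma}$, and the reverse inequality holds when $u\ge\Gamma\ge b(a)$.

Table 1 compares the resulting confidence intervals.

*Table 1. Order of the confidence interval at risk level $u$. Each entry may be truncated at $u$.*

| Method | Confidence interval |
|---|---|
| Spaced points, (1) | $\sqrt{uA\eta}+A\eta$ |
| Coupling of Doukhan et al. with Markov's inequality | $\sqrt{u^{1-1/\gamma}A/n}+\delta^{-1/(\gamma+1)}(A/n)^{\gamma/(\gamma+1)}$ |
| Theorem 2, optimal by Theorem 4 | $\sqrt{u^{1-1/\gamma}A/n}+(A/n)^{\gamma/(\gamma+1)}+u\eta$ |

For example, take $\gamma=2$, $\delta=1/n$ and $K\asymp\sqrt n$. The first two intervals do not tend to zero. Theorem 2 gives $O(n^{-1/4})$, and Corollary 3 gives $O(n^{-1/3})$ for models that fit the data exactly.

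### 7.2 Geometric mixing

Let $b(k)=e^{-k/\tau}$ with $\tau\ge1$, and assume $N:=n/\tau\ge eA$. Then $\Gamma\asymp(A/N)\ln(N/A)$. Also $V(u)\lesssim\tau u\ln(e/u)$, with the reverse inequality for $u\ge\Gamma$.

Taking $k=\lceil\tau(x/2^j+\ln N)\rceil$ in (2) shows that $R\lesssim x\ln N/N$. If $x\le N/(\ln N)^2$, then $uR\lesssim u\sqrt{x/N}$, which the other terms absorb. In that range, with universal constants,

$$
\Delta^*(u)\asymp\min\Big\{u,\ \sqrt{\frac{u\ln(e/u)\,A}{N}}+\frac AN\ln\frac NA\Big\}.
$$

Bound (1) has $\ln(N/\delta)$ in place of both $\ln(e/u)$ and $\ln(N/A)$.

### 7.3 A numerical comparison

Take the sizes used in the autoregressive example of Metakalard et al. (2026): $n=200{,}000$, $M=36$, $K=32$ and $\delta=0.05$. For illustration, let $b(k)=2^{-k}$ and let both empirical risks equal $1$.

The best confidence interval from (1) is $0.77$, at $a=18$. Theorem 1 with $a=15$, $\delta_1=0.01$ and $\delta_2=0.04$ gives $0.56$. With such fast mixing and so few bits, Theorem 1 is preferable to Corollary 3, whose constants are larger.

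## 8. Conclusions

The uniform error of quantized dynamical models is governed by a variance term, a complexity term, and a relative error that does not depend on the number of bits. This description is exact up to constants for every mixing profile at any fixed $\delta\le1/16$. For polynomial and geometric profiles, it is exact uniformly over the ranges of $\delta$ given in Sect. 7.

Closing the gap of Remark 2 and adapting to an unknown profile are left for future work.

## Appendix A. Technical Lemmas

For a set of times $C$, write $Z_C=(Z_t)_{t\in C}$.

**Lemma A.1 (Berbee, 1979; Rio, 2017, Chapter 5).** *Let $C_1,\dots,C_m$ be finite sets of times with $\min C_{i+1}-\max C_i\ge k\ge1$. Let $U_1,\dots,U_m$ be independent uniform variables, independent of the process. There are copies $Z^*_{C_i}$, with $Z^*_{C_1}=Z_{C_1}$, such that:*

- *$Z^*_{C_i}$ is a function of $(Z_{C_1},\dots,Z_{C_i},U_i)$ and has the law of $Z_{C_i}$;*
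- *$Z^*_{C_i}$ is independent of $(Z_{C_1},\dots,Z_{C_{i-1}})$;*
- *$\mathbb P\{Z^*_{C_i}\ne Z_{C_i}\}\le\beta(k)$.*

*In particular, the copies are mutually independent.*

**Lemma A.2 (Boucheron et al., 2013, Chapter 2).** *If $U$ is centered and $|U|\le h$, then*

$$
\ln\mathbb Ee^{\lambda U}\le\frac{\lambda^2\operatorname{Var}U}{2(1-\lambda h/3)}\qquad(0<\lambda<3/h).
$$

*Moreover, for $v\ge0$ and $y,h>0$,*

$$
\inf_{0<\lambda<1/h}\Big\{\frac{\lambda v}{2(1-\lambda h)}+\frac y\lambda\Big\}=\sqrt{2vy}+hy .
$$

We now describe the structure of a sieve. Let $S$ be the set of surviving times in $\{1,\dots,n\}$. A *$j$-cell* is a maximal nonempty subset of $S$ whose elements lie in a common period at each of the levels $0,\dots,j$. The only $(-1)$-cell is $S$, if it is nonempty.

The *children* of a $(j-1)$-cell are the $j$-cells it contains. Cells at different levels count as distinct even if they coincide as sets. Let $N_j$ be the sum, over all $(j-1)$-cells, of the number of children minus one. A bar denotes the average over the offsets, and $\rho=\prod_{j=0}^J(1-a_j/P_j)$.

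**Lemma A.3 (Sieve).**

1. *For any numbers $c_t$, $\overline{\sum_{t\in S}c_t}=\rho\sum_{t=1}^nc_t$.*
2. *For $j\ge0$, a $j$-cell has at most $P_j-a_j$ elements, and $J$-cells are intervals. The children of a $(j-1)$-cell are ordered in time and at least $a_j+1$ apart.*
3. *$\overline{N_j}\le n/P_j$.*
4. *If a random variable $W$ is given for each choice of offsets and always satisfies $\mathbb Ee^W\le1$, then $\mathbb P\{\overline W>y\}\le e^{-y}$.*

*Proof.* Each time survives with probability $\rho$, which gives 1. Item 2 follows from the construction, since an intersection of intervals is an interval.

For 3, two consecutive children determine consecutive elements $t<t'$ of $S$ such that a level-$j$ period starts in $(t,t']$. These intervals are disjoint. On average, at most $n/P_j$ periods start in $\{1,\dots,n\}$.

Item 4 follows from $e^{\overline W}\le\overline{e^W}$ and Markov's inequality. ∎

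## Appendix B. Proof of Theorem 2

Rescale to $M=1$ and omit $f$ from the notation. For each model, fix a deterministic $\lambda\in(0,3/a)$, to be chosen at the end. Put $\psi=\lambda^2\sigma_a^2/(2(1-\lambda a/3))$. By Lemma A.2, every interval $I$ with $|I|\le a$ satisfies

$$
\mathbb E\exp\Big(\lambda\sum_{t\in I}(L-\ell_t)\Big)\le e^{\psi|I|}.
\tag{B.1}
$$

**Step 1: the sieve.** For $j<J$, let $a_j$ attain the minimum defining $r_j$, and let $P_j=\lceil2nR/2^j\rceil$. Let $a_J=a$ and $P_J=2a$. Then

$$
\sum_{j<J}\frac{a_j}{P_j}\le\frac1{2R}\sum_{j<J}\frac{2^ja_j}{n}\le\frac12,
$$

so $\rho\ge1/4$. Set

$$
\theta=\frac{x}{4nR},\qquad d=\frac{2\rho n\Gamma}{x}.
$$

For $1\le j\le J$, a $(j-1)$-cell $C$ has at most $P_{j-1}-1\le4nR/2^j$ elements. Therefore

$$
\theta|C|\le x/2^j,
\tag{B.2}
$$

and the right-hand side is at most $1$ when $j=J$.

**Step 2: discarding cells.** Fix the offsets. For each cell $C$ of level $0,\dots,J-1$, we define nonnegative variables $G_C$ and $D_C$, which count discarded and altered observations. They are functions of $Z_C$ and of independent auxiliary randomness, and they do not depend on $f$. To *discard* $C$ means to set $(G_C,D_C)=(|C|,0)$. Let $p_C$ be the probability that the following rule discards $C$.

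- *If $C$ is a $(J-1)$-cell,* apply Lemma A.1 to its children, and let $d_C$ be the number of altered observations. Discard $C$ if $d_C>d$. Otherwise set $(G_C,D_C)=(0,d_C)$. We have $\mathbb Ed_C\le|C|b(a)$, and hence $p_C\le|C|b(a)/d$.

- *If $C$ is a $(j-1)$-cell with $1\le j<J$,* apply Lemma A.1 to its $m$ children. Apply each child's rule to its copy, with fresh randomness. Discard $C$ if any copy differs from its original. Otherwise let $G_C$ and $D_C$ be the sums of the children's values. Here $p_C\le(m-1)b(a_j)$.

Define

$$
\xi_C=\exp\Big(\lambda\Big[\sum_{t\in C}(L-\ell_t)-LG_C-D_C\Big]-\psi|C|\Big).
$$

Since losses are nonnegative, $\xi_C\le1$ whenever $C$ is discarded. We claim that

$$
\ln\mathbb E\xi_C\le\sum_{C'}p_{C'},\qquad
\ln\mathbb Ee^{\theta G_C}\le\sum_{C'}p_{C'}\big(e^{\theta|C'|}-1\big),\qquad
\ln\mathbb Ee^{D_C/d}\le\frac{(e-1)|C|b(a)}{d},
\tag{B.3}
$$

where $C'$ ranges over $C$ and its descendants of level at most $J-1$.

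First let $C$ be a $(J-1)$-cell. If it is not discarded, then

$$
\sum_{t\in C}(L-\ell_t)-D_C\le\sum_{t\in C}(L-\ell_t^*),
$$

where $\ell_t^*$ is the loss on the copy. The copied children are independent and are indexed by intervals of length at most $a$. So (B.1) gives $\mathbb E\xi_C\le1+p_C$. The second inequality in (B.3) is immediate. The third follows from $D_C\le\min\{d,d_C\}$ and $e^z\le1+(e-1)z$ on $[0,1]$.

For a cell of lower index, let $F$ be the event that it is discarded, and mark the children's variables with stars. Then

$$
\xi_C\le\prod_i\xi^*_{C_i}+\mathbf 1_F,\qquad
e^{\theta G_C}\le\prod_ie^{\theta G^*_{C_i}}+\big(e^{\theta|C|}-1\big)\mathbf 1_F,\qquad
D_C\le\sum_iD^*_{C_i}.
$$

The starred variables are independent across children. Taking expectations and using $e^y+z\le e^{y+z}$ for $y,z\ge0$ proves (B.3) by induction.

**Step 3: the top level.** Apply Lemma A.1 to the $0$-cells $C_1,\dots,C_m$, and apply the rules of Step 2 to their copies. Let $F_i=\{Z^*_{C_i}\ne Z_{C_i}\}$. Let $\mathcal G_i$ be generated by the data and all auxiliary variables of the first $i$ cells, and put $\phi_i=\mathbb P(F_i\mid\mathcal G_{i-1})$. Define

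$$
G=\sum_iG^*_{C_i},\qquad D=\sum_iD^*_{C_i},\qquad G_0=\sum_i|C_i|\mathbf 1_{F_i},\qquad\Phi=\sum_i\phi_i .
$$

With sums over all cells of levels $0,\dots,J-1$, also define

$$
\nu=\sum_Cp_C,\qquad \nu'=\sum_Cp_C\big(e^{\theta|C|}-1\big).
$$

Let $\nu_i$ be the part of $\nu$ coming from $C_i$ and its descendants. Put $\zeta_i=\xi^*_{C_i}\mathbf 1_{F_i^c}+\mathbf 1_{F_i}$. The variable $\xi^*_{C_i}$ is independent of $\mathcal G_{i-1}$, so

$$
\mathbb E[\zeta_i\mid\mathcal G_{i-1}]\le e^{\nu_i}+\phi_i\le e^{\nu_i+\phi_i}.
$$

Successive conditioning gives $\mathbb E\big[e^{-\nu-\Phi}\prod_i\zeta_i\big]\le1$. Now set

$$
W_f=\lambda\Big[\sum_{t\in S}(L-\ell_t)-L(G+G_0)-D\Big]-\psi|S|-\nu-\Phi .
$$

The factor contributed by $C_i$ to $e^{W_f+\nu+\Phi}$ equals $\xi^*_{C_i}$ outside $F_i$ and is at most $1$ on $F_i$. Hence $\mathbb Ee^{W_f}\le1$.

By independence and (B.3), the variables

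$$
W'=\theta G-\nu',\qquad W''=\frac{D-(e-1)|S|b(a)}{d}
$$

also satisfy $\mathbb Ee^{W'}\le1$ and $\mathbb Ee^{W''}\le1$. If $S$ is empty, all these variables are zero.

**Step 4: averaging over the offsets.** Carry out the construction for each of the finitely many offsets, on one probability space and with the same data.

The $(J-1)$-cells contribute at most $\rho nb(a)/d\le x/2$ to $\overline\nu$. For $1\le j<J$ we have $2^j<x$, so by Lemma A.3 the $(j-1)$-cells contribute at most

$$
\frac{n}{P_j}b(a_j)\le\frac{2^jb(a_j)}{2R}\le\frac x2\,\frac{r_j}{R}\,e^{-x/2^j}.
$$

Together with (B.2), this yields

$$
\overline\nu\le\frac x2+\frac{x}{2e}\le0.69x,\qquad
\overline{\nu'}\le(e-1)\frac x2+\frac x2=\frac{ex}{2}.
$$

At the top level, $\mathbb E\overline\Phi\le\overline{N_0}\,b(a_0)\le b(a_0)/(2R)$ and $\mathbb E\overline{G_0}\le\rho nb(a_0)$. Since $R\ge r_0\ge e^xb(a_0)$,

$$
\mathbb E\Big[\overline\Phi+\frac{\overline{G_0}}{2\rho nR}\Big]\le e^{-x}.
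$$

By Markov's inequality, Lemma A.3 and a union bound over $\mathcal F$, each of the following four statements fails with probability at most $e^{-x}=\delta/4$:

$$
\max_f\overline{W_f}\le A,\qquad\overline{W'}\le x,\qquad\overline{W''}\le x,\qquad\overline\Phi+\frac{\overline{G_0}}{2\rho nR}\le1 .
$$

**Step 5: conclusion.** Suppose all four hold. Using $\rho\ge1/4$, we obtain

$$
\overline G\le(4+2e)nR\le38\rho nR,\qquad\overline{G_0}\le2\rho nR,\qquad\overline D\le(e+1)\rho n\Gamma .
$$

Also $\overline\nu+\overline\Phi\le0.69x+1\le A$, because $x\ge\ln4$ and $K\ge1$. Divide $\overline{W_f}\le A$ by $\lambda\rho n$ and use item 1 of Lemma A.3:

$$
L-\hat L_n\le\frac\psi\lambda+\frac{8A}{\lambda n}+(e+1)\Gamma+40RL .
$$

By Lemma A.2, the infimum over $\lambda$ of the first two terms is $4\sqrt{\sigma_a^2A/n}+8aA/(3n)$. Choose $\lambda$ so that they are within $\Gamma/2$ of this infimum. This choice does not depend on the data. Since $aA/n\le\Gamma$ and $8/3+e+1+1/2<7$, inequality (4) follows. ∎

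## Appendix C. Proof of Theorem 4

We show that $\Delta^*(u)$ is at least a universal constant times each of

$$
\min\{u,\Gamma\},\qquad\min\big\{u,\sqrt{V(u)A/n}\big\},\qquad u\min\{1,r_j\}\quad(0\le j<J).
$$

Together these imply the lower bound. Throughout, $x\ge\ln64$, and either $K\ge A/2$ or $x\ge A/2$.

Two standard results are used.

- *Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Let $\mathbb P_w$, $w\in\{\pm1\}^K$, be laws whose total variation distance is at most $1/2$ whenever the Hamming distance $d_H(w,w')$ is $1$. Then every estimator satisfies $\max_w\mathbb E_wd_H(\hat w,w)\ge K/4$.
- *The Berry–Esseen bound* (Chen and Shao, 2004). For centered $1$-dependent variables $U_i$ whose sum has variance $s^2$, the Kolmogorov distance between $\sum_iU_i/s$ and the standard normal law is at most a universal constant times $\sum_i\mathbb E|U_i|^3/s^3$.

### C.1 Episode processes

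Choose weights $\pi_1,\dots,\pi_n\ge0$ with sum $\pi\le1/2$. Independently at each $s\in\mathbb Z$, an *episode* of length $l$ starts with probability $\pi_l/l$, and otherwise none starts. The episode covers the times $s,\dots,s+l-1$ and may carry a random mark.

Let $q_l$ be the probability that a given time is covered by exactly one episode and that this episode has length $l$. The expected number of episodes of length $l$ covering a given time is $\pi_l$. Independence and a union bound give $\pi_l/2\le q_l\le\pi_l$.

Let $Z_t$ be a fixed function of the episodes covering $t$. The process is stationary, and the sample depends on at most $2n$ starting times. Resample all episodes starting at times $s\le0$. This produces a copy of $(Z_t)_{t\ge k}$ that is independent of $(Z_t)_{t\le0}$. It agrees with the original unless an old or a resampled episode with $s\le0$ reaches time $k$. Thus

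$$
\beta(k)\le2\sum_{l>k}\pi_l .
\tag{C.1}
$$

Sections C.2 and C.3 use the zero–one loss and the following marks. Fix $w\in\{\pm1\}^K$ and numbers $\vartheta_l\in[0,1]$. Under $\mathbb P_w$, an episode of length $l$ carries a uniform input $i\in\{1,\dots,K\}$ and a label in $\{\pm1\}$ with mean $\vartheta_lw_i$. If exactly one episode covers $t$, then $Z_t$ is its mark. Otherwise $Z_t=(0,1)$.

The $2^K$ models are defined by $f_{w'}(0)=1$ and $f_{w'}(i)=w'_i$. Under $\mathbb P_w$,

$$
L(f_{w'})=L_0+g\,\frac{d_H(w,w')}{K}\le\pi,\qquad
g=\sum_lq_l\vartheta_l,\qquad L_0=\sum_lq_l\frac{1-\vartheta_l}{2}.
\tag{C.2}
$$

### C.2 The complexity term

Let $\varepsilon=\min\{u,\Gamma\}$ and $l=\lceil n\varepsilon/(2A)\rceil\le n$. Then $b(l-1)\ge\varepsilon/2$. This is clear for $l=1$, and otherwise follows from $\Gamma\le(l-1)A/n+b(l-1)$.

Use only episodes of length $l$, with $\pi_l=\varepsilon/48$ and $\vartheta_l=1$. Hypothesis 3 holds by (C.1). An episode starts at a given time with probability at most $A/(24n)$.

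If $K\ge A/2$, the expected number of episodes meeting the sample is at most $A/12\le K/6$. So there are at most $K/2$ of them with probability at least $2/3$.

If $x\ge A/2$, use $1-z\ge e^{-2z}$ on $[0,1/2]$. No episode meets the sample with probability at least $e^{-A/6}\ge e^{-x/3}>\delta$.

In both cases, with probability greater than $\delta$, at least half of the inputs $1,\dots,K$ are unobserved. The model that is wrong exactly on the unobserved inputs has empirical risk $0$. Its risk lies between $q_l/2\ge\varepsilon/192$ and $u$. Hence

$$
\Delta^*(u)\ge\min\{u,\Gamma\}/192 .
\tag{C.3}
$$

### C.3 The variance term

Write $V=V(u)$ and $\varepsilon=\sqrt{VA/n}$. By (C.3), we may assume $\varepsilon\ge c_1\Gamma$ for a large universal constant $c_1\ge2$. Since $\Gamma\ge aA/n$ and $V\le a$, this implies

$$
a\sqrt{A/(nV)}\le1/c_1,\qquad a\le n/4 .
\tag{C.4}
$$

Put $b_u(k)=\min\{u,b(k)\}$ for $k<a$ and $b_u(k)=0$ for $k\ge a$. Take $\pi_l=(b_u(l-1)-b_u(l))/2$. Then episodes have length at most $a$, Hypothesis 3 holds by (C.1), and

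$$
\pi=u/2,\qquad\sum_ll\pi_l=V/2 .
$$

All risks are at most $u$. Covariances vanish from lag $a$ on, so $\operatorname{Var}\hat L_n(f)\le2V/n$, as in (3). We distinguish two cases according to a large universal constant $A_0$.

**Case $A\ge A_0$.** Let $\lambda=\frac16\sqrt{A/(nV)}$ and $\vartheta_l=\lambda l$. By (C.4), $\vartheta_l\le1/6$ for $l\le a$. Moreover, $g\ge\lambda V/4=\varepsilon/24$.

For $\vartheta\le1/2$, signs with means $\vartheta$ and $-\vartheta$ have Kullback–Leibler divergence at most $3\vartheta^2$. Summing over starting times, the laws of the sample satisfy

$$
\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\le2n\,\frac{d_H(w,w')}{K}\sum_l\frac{\pi_l}{l}\,3\lambda^2l^2=\frac A{12}\,\frac{d_H(w,w')}{K}.
\tag{C.5}
$$

Let $E_w=\{\hat L_n(f_w)\le L_0+g/16\}$. For $A_0$ large enough, Chebyshev's inequality gives

$$
\mathbb P_w(E_w^c)\le\frac{512V}{ng^2}\le\frac{512\cdot24^2}{A}\le\frac1{14}.
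$$

Suppose first that $K\ge A/2$. By (C.5) and Pinsker's inequality, Assouad's lemma applies. Use it for the index $\hat w$ of an empirical risk minimizer. For some $w$ we have $\mathbb E_wd_H(\hat w,w)\ge K/4$, and therefore $\mathbb P_w\{d_H(\hat w,w)\ge K/8\}\ge1/7$. The intersection of this event with $E_w$ has probability at least $1/14>\delta$. On it, (C.2) gives

$$
L(f_{\hat w})-\hat L_n(f_{\hat w})\ge L_0+g/8-\hat L_n(f_w)\ge g/16 .
$$

Suppose next that $x\ge A/2$. The data-processing inequality gives

$$
\mathbb P_w(E_w)\ln\frac1{\mathbb P_{-w}(E_w)}\le\mathrm{KL}(\mathbb P_w\|\mathbb P_{-w})+\ln2\le\frac x6+\ln2 .
$$

Hence $\mathbb P_{-w}(E_w)\ge e^{-x/3}/4>\delta$, as $x\ge A_0/2$. Under $\mathbb P_{-w}$, the model $f_w$ has risk $L_0+g$, so its deviation on $E_w$ is at least $15g/16$.

In both situations, $\Delta^*(u)\ge g/16\ge\varepsilon/384$.

**Case $A<A_0$.** Take $\vartheta_l=0$ and fix any model. Let $H_s$ be the number of sample times covered only by the episode starting at $s$, with $H_s=0$ if there is none.

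For $1\le s\le n-a+1$, the conditional mean of $H_s$ given length $l$ is at least $l/2$. Thus $\mathbb EH_s^2\ge\sum_l(\pi_l/l)\,l^2/4=V/8$. Conditioning on everything except the labels yields

$$
\operatorname{Var}(n\hat L_n)\ge\frac14\sum_s\mathbb EH_s^2\ge\frac{nV}{64}.
$$

Split $n(L-\hat L_n)$ into sums over consecutive blocks of length $a$, the last possibly shorter. These sums are centered, $1$-dependent and bounded by $a$. By (3), their variances add up to at most $2nV$. The Berry–Esseen error is therefore $O(a/\sqrt{nV})$, which is $O(1/c_1)$ by (C.4).

A standard normal variable exceeds $1$ with probability greater than $0.15$. So for $c_1$ large enough,

$$
\mathbb P\Big\{L-\hat L_n\ge\tfrac18\sqrt{V/n}\Big\}>\tfrac1{16}\ge\delta .
$$

This gives $\Delta^*(u)\ge\varepsilon/(8\sqrt{A_0})$.

### C.4 The relative error term

Fix $j<J$, and put $m=2^j<x$, $h=e^{x/m}$ and $\varepsilon=\min\{1,r_j\}$. If $\varepsilon\le128\Gamma$, then $u\varepsilon\le128\min\{u,\Gamma\}$ and (C.3) suffices. So assume $\varepsilon>128\Gamma$.

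Since $r_j\le ma/n+hb(a)\le h\Gamma$, we have $h>128$. Since $\Gamma\ge m/n$, the integer $l=\lfloor n\varepsilon/(128m)\rfloor$ is positive and satisfies

$$
\varepsilon/256\le ml/n\le\varepsilon/128 .
$$

The definition of $r_j$ then gives $b(l)\ge\varepsilon/(2h)$. Use only episodes of length $l$, with $\pi=\varepsilon/(4h)$, so that Hypothesis 3 holds by (C.1).

Consider a single model whose loss is $0$ at covered times and $u$ at the others. Then

$$
u\ge L\ge u(1-\pi)\ge u(1-\varepsilon/512).
$$

Choose $m$ disjoint intervals of length $\lfloor n/m\rfloor$ in $\{1,\dots,n\}$. Each has at least $n/(2m)$ starting times from which an episode stays inside it. Each interval therefore contains a complete episode with probability at least

$$
1-\exp\Big(-\frac{n\pi}{2ml}\Big)\ge1-e^{-16/h}\ge\frac8h .
$$

These events are independent, so they all occur with probability at least $8^me^{-x}>\delta$. In that case $\hat L_n\le u(1-\varepsilon/256)$. Hence $\Delta^*(u)\ge u\varepsilon/512$. ∎

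## Appendix D. Proof of Theorem 5

Let $0<\lambda<1/(Mh)$ and $\psi=\lambda^2v/(2(1-\lambda Mh))$. For a set of times $C$, write

$$
Q(C)=\mathbb E\exp\Big(\lambda\sum_{t\in C}W_t\Big).
$$

Jensen's inequality gives $Q(C)\ge1$. Lemma A.2 gives $\ln Q(I)\le\psi|I|$ for every interval $I$ with $|I|\le h$. If $h\ge n$, Chernoff's method already proves the claim, so assume $h<n$.

In this appendix, let $J+1=\lceil\log_2(n/h)\rceil\le\log_2n$. Use the sieve with

$$
h_j=2^{J-j}h,\qquad a_j=\lfloor\tau(\ln n+2h_j/h)\rfloor,\qquad P_j=h_j+a_j\qquad(0\le j\le J).
$$

Its survival probability satisfies

$$
\ln\frac1\rho\le\sum_j\frac{a_j}{h_j}\le\frac{2\tau\ln n+2\tau(J+1)}{h}\le\frac{5\tau\ln n}{h},
$$

so $1/\rho\le\kappa$.

Let $U,U'$ be bounded nonnegative functions of a past and a future that are $k$ steps apart. Integrating over their level sets gives

$$
\mathbb EUU'\le\mathbb EU\,\mathbb EU'+\alpha(k)\|U\|_\infty\|U'\|_\infty .
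$$

Every $(j-1)$-cell $C$ has at most $2h_j$ elements. This includes $j=0$, because $2h_0\ge n$. Applying the last inequality successively to the children $C_1,\dots,C_m$ of $C$, we get

$$
Q(C)\le\prod_{i=1}^mQ(C_i)+(m-1)\,\alpha(a_j+1)\,e^{2h_j/h}\le\prod_{i=1}^mQ(C_i)+(m-1)\frac{c_0}{n}.
$$

The product is at least $1$, so $\ln Q(C)\le\sum_i\ln Q(C_i)+(m-1)c_0/n$.

Sum this inequality over the tree of cells. The numbers $m-1$ add up to less than the number of $J$-cells, which is at most $n$. The $J$-cells are intervals of length at most $h$. Thus, for every choice of offsets,

$$
\ln Q(S)\le c_0+\psi|S| .
$$

Items 1 and 4 of Lemma A.3 now give

$$
\mathbb P\Big\{\lambda\rho\sum_{t=1}^nW_t>\psi\rho n+y\Big\}\le e^{c_0-y}.
$$

Optimizing over $\lambda$ with Lemma A.2, the threshold for $\sum_tW_t$ becomes $\sqrt{2nvy/\rho}+Mhy/\rho$. This proves the first claim.

For $h=\lceil8\tau\ln n\rceil$, we have $\kappa\le e^{5/8}<2$ and $\kappa h\le18\tau\ln n$, which gives (5). ∎

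**Remark D.1 (The logarithm is necessary).** Fix $\tau$ and take $M=c_0=1$. Suppose that, for some $c\ge1$ and some sequence $g_n$, the bound

$$
\mathbb P\Big\{\sum_tW_t>c\sqrt{nvy}+g_ny\Big\}\le ce^{-y}
$$

always holds under the assumptions of Theorem 5.

Let episodes of length $l=\lfloor(\tau/2)\ln n\rfloor$ start with probability $\mu/n$, for a small fixed $\mu>0$. Let $W_t$ be the centered indicator that $t$ is covered. For large $n$, (C.1) gives $\beta(k)\le e^{-k/\tau}$, and we may take $v=2\mu l^2/n$.

With probability at least $\mu/2$, the sample contains a complete episode, and then $\sum_tW_t\ge(1-\mu)l$. Taking $y=\ln(4c/\mu)$ therefore forces

$$
(1-\mu)\,l\le c\,l\sqrt{2\mu y}+g_ny .
$$

For $\mu$ small enough, this gives $g_n\ge l/(2y)$. So $g_n$ must grow at least as fast as $\ln n$.
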